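\documentclass[letterpaper,onecolumn]{IEEEtran}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\ul}[1]{\underline{#1}}
\newcommand{\F}{\mathbb{F}_2}
\newcommand{\C}{\mathcal{C}}
\newcommand{\Ps}{P_{\mathrm{succ}}}
\newcommand{\Pe}{P_{\mathrm{err}}}

\begin{document}

\title{A Short Proof of the AGP Ordering Theorems\\ for ORB-Type GRAND Algorithms}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Guessing Random Additive Noise Decoding of ordered-reliability-bits type (ORB-type GRAND) tests a fixed list of error patterns (EPs), permuted according to the channel output. Wan and Zhang proved that the list is best sorted by average guessing posterior (AGP), both for random codes and for fixed linear codes. Their proofs go through exact performance formulas. We prove each case from one elementary lemma, without those formulas. For a uniformly random set of codewords, decoding is a search for the transmitted word under an independent deadline. Hence the EPs of largest AGP, in non-increasing order, minimize both the ensemble-average block error rate (BLER) and the average number of tests. For a fixed code on a memoryless output-symmetric channel, with ties absent or resolved fairly, the AGP is proportional to the likelihood of the hard decisions and the reliability ranking. Hence, under the rank-based permutation, sorting any given EP set by AGP minimizes the BLER over its orderings. The latter proof does not need the code to be linear.
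\end{abstract}

\begin{IEEEkeywords}
Average guessing posterior, block error rate, error-pattern ordering, GRAND, maximum likelihood decoding, ORBGRAND.
\end{IEEEkeywords}

\section{Introduction}\label{Sec:intro}

Guessing Random Additive Noise Decoding (GRAND) removes one error pattern (EP) after another from the hard-decision vector and returns the first codeword it meets. When the EPs are tried from most to least likely, this is maximum likelihood decoding~\cite{duffy2019}. Ordered Reliability Bits GRAND (ORBGRAND) uses a single list of EPs, applied to the coordinates after they have been ranked by reliability~\cite{duffy2022}. Other lists give other ORB-type decoders. They have been built from empirical EP frequencies~\cite{condo2022} and from a search problem that ignores competing codewords~\cite{wan2024}.

The main result of Wan and Zhang~\cite{wan2026} is that sorting by average guessing posterior (AGP) remains optimal when competing codewords are taken into account. It has two parts. For the random code ensemble~\cite[Theorem~3]{wan2026}, they compute the block error rate (BLER), the stopping-time distribution and the average number of tests, and then compare coefficients. For a fixed linear code~\cite[Theorem~5]{wan2026}, they write the AGP as an integral of a codebook-dependent posterior, derive a BLER formula, and track that formula under exchanges of adjacent EPs. The exchange step relies on linearity. We know of no other proof of these two statements.

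Several works are close to the arguments below. The view of GRAND as a race between the transmitted word and its first competitor is due to Duffy, Li and M\'edard~\cite{duffy2019}. For independently drawn codewords, the two positions in this race are independent; see~\cite[Lemma~1]{li2026}. Miyamoto, Combes and Yang~\cite[Lemma~5]{miyamoto2026} use this independence and a comparison of partial sums to minimize the average number of tests on additive channels without a test budget. The ensemble of~\cite{wan2026} has distinct codewords, so the two positions are dependent. Its error probability is obtained by counting in~\cite{wan2026,razeghi2026}.

For fixed codes, the statistics of errors after sorting go back at least to Fossorier and Lin~\cite{fossorier1995}. Mariona, Duffy and M\'edard~\cite{mariona2025} treat the ranking itself as a channel output, in a particular model for which they give a maximum likelihood guessing order. The independence of ranks and sorted values is classical~\cite{hajek1967}, and a version of it appears in the proof of~\cite[Theorem~4]{wan2026}.

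This paper proves both parts of the ordering result directly. Its contributions are the following.
\begin{itemize}
\item For the random code ensemble, we locate the first competitor \emph{after deleting the transmitted word} from the sequence of candidates. This restores independence and reduces decoding to the search problem of~\cite{wan2024}. Both optimality claims then follow from one comparison, and no probability has to be evaluated (Theorem~\ref{th:random}).
\item For a fixed code on an output-symmetric channel, with ties absent or resolved fairly, we observe that the AGP is, up to a constant, the exact likelihood of the hard decisions and the ranking. Sorting a given EP set is then optimal for each observation separately. The integrals, the error decomposition and the exchange argument are not needed, and neither is linearity (Theorem~\ref{th:fixed}).
\end{itemize}
No result from the literature is assumed in the proofs. For completeness, we also recover the exact expressions of~\cite[Theorems~1, 2, 4 and~6]{wan2026}, each after the ordering theorem for its setting.

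Section~\ref{Sec:prelim} fixes the model. Sections~\ref{Sec:random} and~\ref{Sec:fixed} treat random and fixed codes and can be read independently. Section~\ref{Sec:conclusion} gives closing remarks.

\section{ORB-Type GRAND Algorithms}\label{Sec:prelim}

\subsection{Channel Model}

A codebook $\C\subseteq\F^N$ consists of $M=2^K\ge2$ distinct words. A word $\ul W$, uniform on $\C$, is sent over a memoryless channel with output densities $q_0$ and $q_1$, and $\ul Y$ is received. The channel is \emph{output-symmetric} if $q_0(y)=q_1(-y)$ for all $y$. Put $L_i=\log\bigl(q_0(Y_i)/q_1(Y_i)\bigr)$. The reliability of coordinate $i$ is $|L_i|$. The hard decision $Z_i$ is $0$ if $L_i>0$ and $1$ if $L_i<0$. In Section~\ref{Sec:random}, $Z_i$ may be a fixed bit or a coin toss when $L_i=0$.

\subsection{ORB-Type GRAND}

For a permutation $\sigma$ of $\{1,\ldots,N\}$, let $\sigma(\ul e)$ be the vector whose $\sigma(j)$-th coordinate is $e_j$. An ORB-type decoder is specified by a list of distinct EPs $\ul e(1),\ldots,\ul e(T)\in\F^N$ and a \emph{permutation law}. The latter produces a permutation $\pi$ from $\ul Y$, possibly using independent randomness to break ties. The decoder tests the candidates
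\begin{equation}\label{eq:candidates}
\ul Z\oplus\pi(\ul e(t)),\qquad t=1,\ldots,T,
\end{equation}
in turn. It returns the first one that lies in $\C$, and fails if there is none. Let $\Ps=1-\Pe$ be the probability that it returns $\ul W$. Let $\tau\le T$ be the number of tests, and let $Q=\mathbf E[\tau]$.

\subsection{Average Guessing Posterior}

Exactly one EP yields the transmitted word, namely the \emph{target} $\ul E=\pi^{-1}(\ul Z\oplus\ul W)$. The AGP of $\ul e$ is
\begin{equation}\label{eq:agp}
p(\ul e):=\mathbf E\bigl[P_{\ul W|\ul Y}(\ul Z\oplus\pi(\ul e)\mid\ul Y)\bigr]=\Pr(\ul E=\ul e).
\end{equation}
The equality, also noted in~\cite{wan2026}, follows by conditioning the event $\{\ul W=\ul Z\oplus\pi(\ul e)\}$ on $\ul Y$ and the tie-breaking randomness. The function $p$ does not depend on the list. We write $p_t=p(\ul e(t))$ and $F(t)=p_1+\cdots+p_t$, with $F(0)=0$.

\section{Random Code Ensemble}\label{Sec:random}

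In this section, $\C$ is uniform over the $M$-element subsets of $\F^N$, and all probabilities include the choice of $\C$. The channel and the permutation law are arbitrary.

\subsection{Optimal AGP Ordering}

The following statement contains~\cite[Theorem~3]{wan2026}.

\begin{theorem}[Random codes]\label{th:random}
Let $\mathcal A\subseteq\F^N$ be a set of at least $T$ available EPs, and consider all lists of $T$ distinct EPs from $\mathcal A$. Over the random code ensemble, a list of $T$ EPs of largest AGP, in non-increasing order, maximizes $\Ps$. It also minimizes $\Pr(\tau>t)$ for every $t$, and hence minimizes $Q$.
\end{theorem}

To prove it, take any list and extend it in a fixed way to an enumeration of $\F^N$. The candidates~\eqref{eq:candidates} then run through $\F^N$. Let $G$ be the position of $\ul W$ in this sequence, so that $\Pr(G\le t)=F(t)$ for $t\le T$. Now delete $\ul W$, renumber the remaining words from $1$ to $2^N-1$, and let $U$ be the position of the first codeword in the shortened sequence.

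\begin{lemma}[Independent deadline]\label{lem:deadline}
For every list, $U$ is independent of $G$ and is distributed as the minimum of a uniform $(M-1)$-element subset of $\{1,\ldots,2^N-1\}$. Decoding succeeds if and only if $G\le\min(U,T)$, and $\tau=\min(G,U,T)$.
\end{lemma}

\begin{proof}
Given $\ul W$, the other codewords form a uniform $(M-1)$-element subset of $\F^N\setminus\{\ul W\}$. This remains true given $(\ul W,\ul Z,\pi)$, because $(\ul Z,\pi)$ depends on the codebook only through $\ul W$. The triple determines both $G$ and the shortened sequence, which proves the first claim. In the full sequence, the first competing codeword is at position $U$ if $U<G$, and at position $U+1>G$ otherwise. This proves the second claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:random}]
By Lemma~\ref{lem:deadline},
\begin{equation}\label{eq:deadline}
\Ps=\mathbf E\bigl[F(\min(U,T))\bigr],\qquad
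\Pr(\tau>t)=(1-F(t))\Pr(U>t)\quad(0\le t<T),
\end{equation}
and the law of $U$ is the same for all lists. The list in the theorem maximizes all the partial sums $F(1),\ldots,F(T)$ at once. It therefore maximizes the first expression and minimizes the second. Finally, $\tau\le T$ and $Q=\sum_{t=0}^{T-1}\Pr(\tau>t)$.
\end{proof}

\subsection{Block Error Rate and Number of Tests}

Evaluating the law of $U$ gives the expressions in~\cite[Theorems~1 and~2, Proposition~7]{wan2026}, where our $a_t$ is written $1-f(t)$.

\begin{corollary}\label{cor:random}
Let $a_t=\prod_{i=1}^{t-1}\frac{2^N-M+1-i}{2^N-i}$. For any list, over the random code ensemble,
\begin{equation}
\Pe=1-\sum_{t=1}^Tp_ta_t,\qquad Q=\sum_{t=1}^T(1-F(t-1))\,a_t,
\end{equation}
and
\begin{equation}
\Pr(\tau=t)=
\begin{cases}
p_ta_t+(1-F(t))(a_t-a_{t+1}),&1\le t<T,\\
(1-F(T-1))\,a_T,&t=T.
\end{cases}
\end{equation}
\end{corollary}

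\begin{proof}
Of the $2^N-1$ words in the shortened sequence, $2^N-M$ are not codewords. Revealing the first $t-1$ one at a time gives $\Pr(U\ge t)=a_t$. By Lemma~\ref{lem:deadline}, for $t\le T$, success at test $t$ has probability $p_ta_t$, and $\Pr(\tau\ge t)=(1-F(t-1))a_t$. The formulas are sums and differences of these quantities.
\end{proof}

\section{Fixed Block Codes}\label{Sec:fixed}

\subsection{Fixed Code Model}\label{SubSec:model}

Now $\C$ is fixed and the channel is output-symmetric. The permutation is \emph{rank-based}: $\pi(j)$ is the coordinate with the $j$-th smallest reliability. Ties are resolved \emph{fairly}, meaning that equal reliabilities are ordered uniformly at random and that $Z_i$ is an independent fair bit when $L_i=0$.

The fixed-code ordering theorem of~\cite{wan2026} rests on Proposition~3 there, whose proof assumes that ties have probability zero. Our convention has no effect in that case, so it covers that setting. Example~\ref{ex:ties} shows that some assumption on ties is necessary.

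\subsection{Optimal AGP Ordering}

The following statement contains~\cite[Theorem~5]{wan2026}, which asserts, for linear $\C$, that some optimal ordering has non-increasing AGPs.

\begin{theorem}[Fixed codes]\label{th:fixed}
Consider any codebook, linear or not, an output-symmetric channel, and the rank-based permutation, with ties resolved fairly. Among the orderings of a given set of $T$ EPs, every ordering with $p_1\ge\cdots\ge p_T$ maximizes $\Ps$.
\end{theorem}

The decoder uses $\ul Y$ only through $(\ul Z,\pi)$. The proof consists of finding the likelihood of this pair.

\begin{lemma}[The AGP as a likelihood]\label{lem:likelihood}
Under the assumptions of Theorem~\ref{th:fixed}, for every $\ul w\in\C$, every EP $\ul e$ and every permutation $\sigma$,
\begin{equation}\label{eq:likelihood}
\Pr\bigl(\ul Z=\ul w\oplus\sigma(\ul e),\ \pi=\sigma\mid\ul W=\ul w\bigr)=\frac{p(\ul e)}{N!}.
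\end{equation}
\end{lemma}

\begin{proof}
Let $B_i=Z_i\oplus W_i$. Let $R_i=(|L_i|,V_i)$, compared lexicographically, where the independent uniform variables $V_i\in[0,1]$ break ties. By output symmetry, $L_i$ under input $1$ is distributed as $-L_i$ under input $0$. Negating $L_i$ and complementing $W_i$ changes neither $|L_i|$ nor, if $L_i\ne0$, the bit $B_i$. If $L_i=0$, then $B_i$ is a fair bit under either input. So, given $\ul W=\ul w$, the pairs $(B_i,R_i)$ are i.i.d., with a law that does not depend on $\ul w$.

Given $\ul W=\ul w$, the event in~\eqref{eq:likelihood} is
\begin{equation}\label{eq:event}
\{\ul E=\ul e,\ \pi=\sigma\}=\bigl\{R_{\sigma(1)}<\cdots<R_{\sigma(N)},\ \ B_{\sigma(j)}=e_j\text{ for all }j\bigr\}.
\end{equation}
Relabeling i.i.d.\ pairs preserves their joint law, so its probability depends on neither $\sigma$ nor $\ul w$. Summing over $\sigma$ and averaging over $\ul w$ shows that $N!$ times this probability is $\Pr(\ul E=\ul e)=p(\ul e)$.
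\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:fixed}]
Fix an observation $(\ul z,\sigma)$. Say that an EP $\ul e$ of the given set \emph{passes} if $\ul z\oplus\sigma(\ul e)\in\C$. Which EPs pass does not depend on the ordering. If none passes, every ordering fails. Otherwise the decoder returns $\ul z\oplus\sigma(\ul e)$ for the first passing $\ul e$. This codeword is sent with probability $1/M$, so Lemma~\ref{lem:likelihood} gives
\begin{equation}
\Pr(\text{success},\ \ul Z=\ul z,\ \pi=\sigma)=\frac{p(\ul e)}{M\,N!}.
\end{equation}
In a non-increasing ordering, the first passing EP has the largest AGP of all passing EPs. Such an ordering therefore maximizes this probability for every $(\ul z,\sigma)$, and hence maximizes the sum $\Ps$.
\end{proof}

\begin{remark}
By~\eqref{eq:likelihood}, the sorted list with $T=2^N$ performs maximum likelihood decoding from $(\ul Z,\pi)$. Under the assumptions of Theorem~\ref{th:fixed}, no decoder that sees only the hard decisions and the ranking has a smaller BLER. For $T<2^N$, Theorem~\ref{th:fixed} concerns the order of a given set, as does~\cite[Theorem~5]{wan2026}. It does not say which $T$ EPs to select.
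\end{remark}

\begin{example}[Biased ties]\label{ex:ties}
Suppose that equal reliabilities are ordered at random but $Z_i=0$ whenever $L_i=0$. Take the linear code $\{000,110,001,111\}$ and the erasure channel with erasure probability $\varepsilon=0.9$. In terms of densities, $q_0$ equals $\varepsilon$ on $[-\frac12,\frac12]$ and $1-\varepsilon$ on $[1,2]$, and $q_1(y)=q_0(-y)$. With $k$ erasures, $\ul E$ is $(W_{\pi(1)},\ldots,W_{\pi(k)})$ followed by zeros, and $\pi$ is uniform and independent of $(k,\ul W)$. Thus
\[
p(111)=\frac{\varepsilon^3}{4}>\frac{\varepsilon^3}{12}+\varepsilon^2(1-\varepsilon)=p(110).
\]
The order of the set $\{111,110\}$ matters only when $\pi(3)=3$, and then its two EPs pass or fail together. However,
\[
\Pr(\ul E=110,\ \pi(3)=3)=\frac{\varepsilon^3}{12}+\frac{\varepsilon^2(1-\varepsilon)}{2}>\frac{\varepsilon^3}{12}=\Pr(\ul E=111,\ \pi(3)=3).
\]
With this biased rule, it is strictly better to test the EP of smaller AGP first.
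\end{example}

\subsection{Block Error Rate of Linear Block Codes}

We finish by recovering~\cite[Theorems~4 and~6]{wan2026}. Write $\ul d(s,t)=\ul e(s)\oplus\ul e(t)$, and let $A_t$ be the event that $\pi(\ul d(s,t))\in\C$ for some $s<t$.

\begin{corollary}\label{cor:linear}
For a linear code, any channel and any permutation law,
\begin{equation}
\Pe=1-\sum_{t\le T:\ p_t>0}p_t\bigl(1-\Pr(A_t\mid\ul E=\ul e(t))\bigr).
\end{equation}
Under the assumptions of Theorem~\ref{th:fixed}, the conditioning can be dropped.
\end{corollary}

\begin{proof}
If $\ul E=\ul e(t)$, the $s$-th candidate is $\ul W\oplus\pi(\ul d(s,t))$. By linearity, decoding then succeeds exactly when $A_t$ does not occur. If $\ul E$ is not in the list, decoding does not succeed. Under the assumptions of Theorem~\ref{th:fixed}, the event~\eqref{eq:event} has probability $p(\ul e)/N!$, so $\pi$ is uniform and independent of $\ul E$.
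\end{proof}

The evaluation of $\Pr(A_t)$ below is the counting argument of~\cite{wan2026} in condensed form. For a tuple $(\ul x(1),\ldots,\ul x(j))$ of vectors in $\F^N$, let $\mathbf g$ record the Hamming weights $g(\ul b)$ of the sums $\bigoplus_kb_k\ul x(k)$ for nonzero $\ul b\in\F^j$. Let $J(\ul v)$ be the number of coordinates at which the tuple reads $\ul v\in\F^j$. Then
\begin{equation}
\sum_{\ul v}J(\ul v)=N,\qquad \sum_{\ul v}(-1)^{\ul b\cdot\ul v}J(\ul v)=N-2g(\ul b)\quad(\ul b\ne\ul 0).
\end{equation}
The matrix $\bigl((-1)^{\ul b\cdot\ul v}\bigr)$ has orthogonal rows, so $\mathbf g$ and $J$ determine each other. Put $\mathcal H(\mathbf g)=\prod_{\ul v}J(\ul v)!$, and let $\nu(\mathbf g)$ be the number of tuples in $\C^j$ with weights $\mathbf g$.

\begin{corollary}\label{cor:hit}
For a linear code, under the assumptions of Theorem~\ref{th:fixed},
\begin{equation}
\Pr(A_t)=\sum_{\emptyset\ne I\subseteq\{1,\ldots,t-1\}}(-1)^{|I|-1}\,\frac{\nu(\mathbf g_I)\,\mathcal H(\mathbf g_I)}{N!},
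\end{equation}
where $\mathbf g_I$ records the weights of the tuple $(\ul d(s,t))_{s\in I}$.
\end{corollary}

\begin{proof}
Two tuples differ by a coordinate permutation exactly when they have the same $J$, that is, the same $\mathbf g$. The uniform permutation $\pi$ therefore maps $(\ul d(s,t))_{s\in I}$ to a uniform choice among the $N!/\mathcal H(\mathbf g_I)$ tuples with weights $\mathbf g_I$. Of these, $\nu(\mathbf g_I)$ consist of codewords. Inclusion--exclusion gives the formula.
\end{proof}

\section{Conclusion}\label{Sec:conclusion}

The AGP is the probability distribution of the target EP, and both ordering theorems say that likelier targets should be tested first. Over the random code ensemble, competing codewords do not disturb this rule because they only impose an independent deadline. For a fixed code on an output-symmetric channel, with the rank-based permutation and fair ties, they do not disturb it because the posterior of each passing EP, given the hard decisions and the ranking, is proportional to its AGP. Linearity enters only in the formulas for the resulting BLER.

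\begin{thebibliography}{99}

\bibitem{duffy2019}
K.~R. Duffy, J.~Li, and M.~M\'edard, ``Capacity-achieving guessing random additive noise decoding,'' \emph{IEEE Trans. Inf. Theory}, vol.~65, no.~7, pp.~4023--4040, 2019.

\bibitem{duffy2022}
K.~R. Duffy, W.~An, and M.~M\'edard, ``Ordered reliability bits guessing random additive noise decoding,'' \emph{IEEE Trans. Signal Process.}, vol.~70, pp.~4528--4542, 2022.

\bibitem{condo2022}
C.~Condo, ``A fixed latency ORBGRAND decoder architecture with LUT-aided error-pattern scheduling,'' \emph{IEEE Trans. Circuits Syst. I, Reg. Papers}, vol.~69, no.~5, pp.~2203--2211, 2022.

\bibitem{wan2024}
L.~Wan and W.~Zhang, ``Approaching maximum likelihood decoding performance via reshuffling ORBGRAND,'' in \emph{Proc. IEEE Int. Symp. Inf. Theory (ISIT)}, 2024, pp.~31--36.

\bibitem{wan2026}
L.~Wan and W.~Zhang, ``Performance analysis and optimal design of ORB-type GRAND algorithms,'' arXiv:2606.28030.

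\bibitem{li2026}
Z.~Li and W.~Zhang, ``Finite-blocklength analysis of soft-information GRAND with abandonment,'' arXiv:2612.44571.

\bibitem{miyamoto2026}
H.~K. Miyamoto, R.~Combes, and S.~Yang, ``Mismatched exponents for deterministic and randomised noise-guessing decoding,'' arXiv:2606.26954.

\bibitem{razeghi2026}
B.~Razeghi, ``Soft GRAND under channel switching and drift,'' arXiv:2608.22685.

\bibitem{fossorier1995}
M.~P.~C. Fossorier and S.~Lin, ``Soft-decision decoding of linear block codes based on ordered statistics,'' \emph{IEEE Trans. Inf. Theory}, vol.~41, no.~5, pp.~1379--1396, 1995.

\bibitem{mariona2025}
A.~Mariona, K.~R. Duffy, and M.~M\'edard, ``The linear reliability channel,'' arXiv:2509.08079.

\bibitem{hajek1967}
J.~H\'ajek and Z.~\v{S}id\'ak, \emph{Theory of Rank Tests}. New York, NY, USA: Academic Press, 1967.

\end{thebibliography}

\end{document}
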